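# A short proof of existence for differential inclusions governed by time-dependent maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence and uniqueness theorem of Briceño-Arias, Hoang and Peypouquet for controlled maximal monotone inclusions in Hilbert spaces, with the same hypotheses and the same Lipschitz constant. The hypotheses require that, on bounded sets, the operators be Lipschitz in time for Vladimirov's pseudo-distance and have bounded minimal sections. They also require that the domains stay at bounded distance from the origin, and that the resolvents at the origin have bounded discrete variation. A single differential inequality shows both that the implicit Euler scheme converges strongly and that its limit is a solution. A separate argument shows that the variation hypothesis can be dropped.

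**Key words.** maximal monotone differential inclusions, implicit Euler scheme, Minty's theorem, sweeping process

**AMS subject classifications.** 34G25, 47H05, 47J35, 49J53

## 1 Introduction

Controlled differential inclusions such as

$$-\dot x(t)\in F(t,x(t),u(t))\quad\text{a.e. } t\in[0,T],\qquad x(0)=\mathrm x_0,\tag{1.1}$$

where each $F(t,\cdot,\mathrm u)$ is maximal monotone, describe dissipative systems subject to moving constraints. The basic example is Moreau's sweeping process [12], in which the operator is the normal cone to a moving convex set. For general operators, Vladimirov [15] introduced a pseudo-distance that measures the dependence on time. Kunze and Monteiro Marques [8] proved existence when the operators have bounded variation for this pseudo-distance and their minimal sections grow at most linearly. Briceño-Arias, Hoang and Peypouquet [4, Theorem 3.8] obtained a Lipschitz solution under local hypotheses, which allow unbounded moving sets. Their theorem is the subject of this paper.

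The proof in [4] bounds the implicit Euler scheme by means of perturbation estimates for resolvents and a triangular array of auxiliary iterates. The passage to the limit is not written out there, and has to be adapted from [8, Theorem 3].

In this literature, the passage to the limit usually has two stages. First, strong convergence is established, either by comparing two discretizations or from a compactness assumption. Then the limit is identified, using weak convergence of the velocities, the theorem of Mazur or that of Komlós, and lemmas on graph closedness and minimal sections. A detailed instance, based on the lemmas of [8], is [1, Theorem 3.2]. Implicit schemes are also used in [5] in finite dimensions, and in [9] for state-dependent operators. Other approaches build on the existence theory for autonomous inclusions [7, Appendix A] or for sweeping processes [14].

### Overview of the results

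- In Section 3, we prove [4, Theorem 3.8] under its original hypotheses $(E1)$–$(E3)$. The two stages above are replaced by one computation. Let $x$ be a pointwise *weak* limit of the Euler polygons $x_m$, and let $e(t)=\lim\|x_m(t)-x(t)\|^2$, along a subsequence. We show that
$$\tfrac12\dot e(t)+\big\|x(t)-\big(I+F(t,\cdot,u(t))\big)^{-1}\big(x(t)-\dot x(t)\big)\big\|^2\le0\quad\text{a.e.}\tag{1.2}$$
Since $e\ge0$ and $e(0)=0$, both terms vanish. The first gives strong convergence, and the second gives (1.1). We never compare two discretizations or take a limit of velocities, and we use no earlier existence theorem for evolution equations. A one-line recursion replaces the triangular array.

- In Section 4, which is not needed for that proof, we show that $(E1)$, $(E2)$ and the first half of $(E3)$ suffice.

- In Section 5, we exhibit a planar sweeping process that satisfies these weaker hypotheses but not $(E3)$.

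Several ingredients are borrowed. The scheme is that of [12, 8, 4], and the estimate for one step comes from [8, Lemma 4(a)]. Integrating against a fixed point of the graph is the idea behind Bénilan's integral solutions [2]. Choosing that point through the resolvent is Minty's device [11]. Keeping track of the norm lost in a weak limit is familiar from the monotonicity method [10] and from defect measures [6]. Our contributions are their combination in (1.2), which we have not seen used for (1.1), and the a priori bound of Section 4.

## 2 Preliminaries

Let $\mathrm H$ and $\mathrm K$ be real Hilbert spaces, not necessarily separable, and let $\mathbb B$ be the closed unit ball of $\mathrm H$. We use the following textbook facts; see [3, Chapter II and Appendix].

Absolutely continuous functions from $[0,T]$ to $\mathrm H$ are differentiable almost everywhere, and are the integrals of their derivatives.

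Let $A:\mathrm H\rightrightarrows\mathrm H$ be maximal monotone. For $\mathrm a\in\operatorname{dom}A$, the set $A\mathrm a$ is closed and convex, and $A^0\mathrm a$ denotes its element of least norm. *Minty's theorem* states that $I+\lambda A$ is onto for every $\lambda>0$. By monotonicity, the resolvent $J=(I+\lambda A)^{-1}$ is single-valued and nonexpansive. Since $\mathrm a=J(\mathrm a+\lambda A^0\mathrm a)$, we have

$$\|J\mathrm x-\mathrm a\|\le\|\mathrm x-\mathrm a\|+\lambda\|A^0\mathrm a\|\qquad\text{for all }\mathrm x\in\mathrm H,\ \mathrm a\in\operatorname{dom}A.\tag{2.3}$$

## 3 Existence

Fix a control $u:[0,T]\to\mathrm K$. Write $A_t:=F(t,\cdot,u(t))$, which is maximal monotone on $\mathrm H$ for every $t$, and $D_t:=\operatorname{dom}A_t$. A *solution* is an absolutely continuous function satisfying (1.1). All constants may depend on $u$, which we omit from the notation.

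### 3.1 Assumptions and discussion

For an integer $m\ge1$ and $i=0,\dots,m$, set

$$\lambda:=T/m,\qquad t_i:=i\lambda,\qquad J_i:=(I+\lambda A_{t_i})^{-1}.$$

The dependence on $m$ is left implicit. The hypotheses of [4] are the following, with the localized pseudo-distance written out in $(E1)$.

$(E1)$ For each $r>0$ there is $\alpha(r)>0$ such that
$$\langle\mathrm y-\bar{\mathrm y},\bar{\mathrm x}-\mathrm x\rangle\le\alpha(r)\,|t-s|\,(1+\|\mathrm y\|+\|\bar{\mathrm y}\|)$$
whenever $s,t\in[0,T]$, $\mathrm x,\bar{\mathrm x}\in r\mathbb B$, $\mathrm y\in A_t\mathrm x$ and $\bar{\mathrm y}\in A_s\bar{\mathrm x}$.

$(E2)$ For each $r>0$ there is $\beta(r)>0$ such that $\|A_t^0\mathrm x\|\le\beta(r)$ whenever $t\in[0,T]$ and $\mathrm x\in D_t\cap r\mathbb B$.

$(E3)$ There are $\theta,\gamma>0$ such that, for all $m$,
$$\max_{0\le i\le m}\operatorname{dist}(0;D_{t_i})\le\theta,\tag{3.4}$$
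$$\sum_{i=1}^m\|J_i0-J_{i-1}0\|\le\gamma.\tag{3.5}$$

We also keep the constants of [4]:

$$\xi:=2(\theta+1)+T\beta(\theta+1),\qquad\sigma(r):=\beta(r)+\alpha(r+\xi)+\sqrt{(1+\beta(r))\,\alpha(r+\xi)}.$$

The next two estimates correspond to [4, Lemmas 3.4 and 3.7]. We derive them directly from the hypotheses.

**Lemma 3.1** *Assume $(E1)$, $(E2)$ and (3.4). For $1\le i\le m$ and $r>0$:*

*i) $\|J_i0\|\le\xi$;*

*ii) $\|J_i\mathrm z-\mathrm z\|\le\lambda\sigma(r)$ for all $\mathrm z\in D_{t_{i-1}}\cap r\mathbb B$.*

**Proof.** For i), pick $\mathrm a\in D_{t_i}$ with $\|\mathrm a\|\le\theta+1$. By (2.3), $\|J_i0\|\le2\|\mathrm a\|+\lambda\beta(\theta+1)\le\xi$.

For ii), set $\mathrm v:=(\mathrm z-J_i\mathrm z)/\lambda\in A_{t_i}(J_i\mathrm z)$, $\alpha:=\alpha(r+\xi)$ and $\beta:=\beta(r)$. By i), $\|J_i\mathrm z\|\le r+\xi$. Apply $(E1)$ to the pairs $(J_i\mathrm z,\mathrm v)$ and $(\mathrm z,A^0_{t_{i-1}}\mathrm z)$, divide by $\lambda$ and use $(E2)$. This gives

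$$\|\mathrm v\|^2\le(\alpha+\beta)\|\mathrm v\|+\alpha(1+\beta),$$

so $\|\mathrm v\|\le\alpha+\beta+\sqrt{\alpha(1+\beta)}=\sigma(r)$. △

### 3.2 Main result

The implicit Euler scheme is

$$\mathrm x^0:=\mathrm x_0,\qquad\mathrm x^i:=J_i\mathrm x^{i-1},\qquad\mathrm v^i:=\frac{\mathrm x^{i-1}-\mathrm x^i}{\lambda}\in A_{t_i}\mathrm x^i\qquad(1\le i\le m).$$

Let $x_m$ be the function that equals $\mathrm x^i$ at $t_i$ and is affine on each $[t_{i-1},t_i]$.

**Theorem 3.2** *Assume $(E1)$, $(E2)$ and $(E3)$, and let $\mathrm x_0\in D_0$. Then (1.1) has exactly one solution $x$. It is Lipschitz-continuous with constant $\sigma(r)$, where*
$$r:=T\sigma(\xi)+\gamma+\|\mathrm x_0\|+\xi.$$
*Moreover, $x_m\to x$ uniformly on $[0,T]$.*

**Proof.** *Step 1: bounds.* Let $\mathrm p^i:=J_i0$, which lies in $D_{t_i}\cap\xi\mathbb B$ by Lemma 3.1 i). We have $\|\mathrm x^1-\mathrm p^1\|\le\|\mathrm x_0\|$. For $i\ge2$, inequality (2.3) with $\mathrm a=\mathrm p^i$ gives

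$$\|\mathrm x^i-\mathrm p^i\|\le\|\mathrm x^{i-1}-\mathrm p^{i-1}\|+\|\mathrm p^i-\mathrm p^{i-1}\|+\lambda\beta(\xi).$$

Summing, and using (3.5) and $\beta(\xi)\le\sigma(\xi)$, we obtain

$$\|\mathrm x^i\|\le r\qquad(0\le i\le m).\tag{3.6}$$

By Lemma 3.1 ii), $\|\mathrm v^i\|\le L:=\sigma(r)$. Thus every $x_m$ is $L$-Lipschitz, with values in $r\mathbb B$.

*Step 2: a weak limit.* Choose a diagonal subsequence along which $x_m(t)$ converges weakly and $\|x_m(t)\|$ converges, for every rational $t\in[0,T]$. The common Lipschitz bound extends both convergences to every $t\in[0,T]$. The limits, denoted by $x(t)$ and $n(t)$, are $L$-Lipschitz in $t$. Hence $e:=n^2-\|x\|^2$ is Lipschitz. Expanding the square gives

$$\|x_m(t)-\mathrm a\|^2\to\|x(t)-\mathrm a\|^2+e(t)\qquad\text{for all }t\in[0,T],\ \mathrm a\in\mathrm H.\tag{3.7}$$

Taking $\mathrm a=x(t)$ shows that $e\ge0$. Also, $x(0)=\mathrm x_0$ and $e(0)=0$.

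*Step 3: the limit is strong and solves (1.1).* Fix $s\in(0,T)$ at which $x$ and $e$ are differentiable. By Minty's theorem, there are $\mathrm a$ and $\mathrm b\in A_s\mathrm a$ such that

$$\mathrm a+\mathrm b=x(s)-\dot x(s).\tag{3.8}$$

Condition $(E1)$, applied to $(\mathrm x^i,\mathrm v^i)$ and $(\mathrm a,\mathrm b)$, yields

$$\langle\mathrm b-\mathrm v^i,\mathrm x^i-\mathrm a\rangle\le\alpha(r+\|\mathrm a\|)\,(1+L+\|\mathrm b\|)\,|t_i-s|.$$

For $t\in(t_{i-1},t_i)$ we have $\dot x_m(t)=-\mathrm v^i$ and $\|x_m(t)-\mathrm x^i\|\le L\lambda$. Therefore

$$\langle\mathrm b+\dot x_m(t),x_m(t)-\mathrm a\rangle\le c\,(|t-s|+\lambda)\qquad\text{a.e. }t\in[0,T],$$

where $c:=(\alpha(r+\|\mathrm a\|)+L)(1+L+\|\mathrm b\|)$ does not depend on $m$ or $t$. Integrate over $[s,s+\delta]\subset[0,T]$ and let $m\to\infty$ along the subsequence. By (3.7) and dominated convergence,

$$\frac12\Big[\|x(t)-\mathrm a\|^2+e(t)\Big]_{t=s}^{t=s+\delta}+\int_s^{s+\delta}\langle\mathrm b,x(t)-\mathrm a\rangle\,dt\le\frac{c\,\delta^2}{2}.$$

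Dividing by $\delta$ and letting $\delta\downarrow0$, we get $\frac12\dot e(s)+\langle\mathrm b+\dot x(s),x(s)-\mathrm a\rangle\le0$. By (3.8), this reads

$$\tfrac12\dot e(s)+\|x(s)-\mathrm a\|^2\le0,\tag{3.9}$$

which is (1.2).

In particular, $\dot e\le0$ almost everywhere. Since $e$ is Lipschitz and nonnegative, and $e(0)=0$, it follows that $e\equiv0$. Now (3.9) gives $\mathrm a=x(s)$, and (3.8) gives $\mathrm b=-\dot x(s)$. Hence $-\dot x(s)\in A_sx(s)$ for almost every $s$, and $x$ is a solution.

If $\tilde x$ is another solution, monotonicity gives $\frac{d}{dt}\|x-\tilde x\|^2\le0$ almost everywhere, so $\tilde x=x$.

Finally, (3.7) with $e\equiv0$ shows that the subsequence converges strongly at each $t$, hence uniformly by the Lipschitz bound. The argument can be started from any subsequence, so uniqueness gives convergence of the whole sequence. △

**Remark 3.3** Some authors require that $x(t)\in D_t$ for *every* $t$, and this holds too. Choose $s_k\to t$ such that the inclusion holds at $s_k$ and the bounded sequence $-\dot x(s_k)$ converges weakly to some $\mathrm y$. Passing to the limit in $(E1)$ gives $\langle\mathrm y-\mathrm b,x(t)-\mathrm a\rangle\ge0$ whenever $\mathrm b\in A_t\mathrm a$. By maximality, $\mathrm y\in A_tx(t)$.

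## 4 Existence without the variation condition

### 4.1 Assumptions and discussion

Condition (3.5) was used only to obtain (3.6). We now bound the iterates without it. Instead of comparing $\mathrm x^i$ with the prescribed point $J_i0$, we optimize over all comparison points in the domain. For sweeping processes, existence under other localized hypotheses is studied in [13].

We need one more standard fact: the domain of a maximal monotone operator has convex closure [3, Théorème 2.2]. Under $(E2)$, each $D_t$ is closed, and therefore convex (compare [14]). Indeed, let $\mathrm z_k\in D_t$ converge to $\mathrm z$. The sequence $A_t^0\mathrm z_k$ is bounded, so it has a weak cluster point. By maximality, that point belongs to $A_t\mathrm z$.

### 4.2 The result

**Theorem 4.1** *Assume $(E1)$, $(E2)$ and (3.4), and let $\mathrm x_0\in D_0$. Then the conclusions of Theorem 3.2 hold with any $r\ge T\sigma(\xi)+\|\mathrm x_0\|+\xi$.*

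**Proof.** It suffices to establish (3.6) for all large $m$, so suppose that $\lambda\sigma(\xi)\le1$. Let $\rho:=\theta+1$, and let $\mathrm a^i$ be the projection of $0$ onto $D_{t_i}$, so that $\|\mathrm a^i\|\le\theta$. Define

$$f_i(\mathrm z):=\|\mathrm x^i-\mathrm z\|+\frac{\|\mathrm z\|^2}{2\rho},\qquad\Psi_i:=\inf_{\mathrm z\in D_{t_i}}f_i(\mathrm z).$$

Since $\|\mathrm z\|\le\frac{\|\mathrm z\|^2}{2\rho}+\frac\rho2$ and $\|\mathrm a^0\|\le\rho$, we have

$$\|\mathrm x^i\|\le\Psi_i+\frac\rho2,\qquad\Psi_0\le f_0(\mathrm a^0)\le\|\mathrm x_0\|+\frac{3\rho}2.\tag{4.10}$$

The infimum defining $\Psi_i$ can be restricted to points with $\|\mathrm z-\mathrm a^i\|\le\rho$. To see this, let $\mathrm w=\mathrm a^i+\tau\mathrm d\in D_{t_i}$, with $\|\mathrm d\|=1$ and $\tau>\rho$. The point $\mathrm z:=\mathrm a^i+\rho\,\mathrm d$ lies in $D_{t_i}$ by convexity, and $\langle\mathrm a^i,\mathrm d\rangle\ge0$ by the projection inequality. Hence

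$$\|\mathrm w\|^2-\|\mathrm z\|^2\ge\tau^2-\rho^2\ge2\rho\|\mathrm w-\mathrm z\|,$$

and so $f_i(\mathrm z)\le f_i(\mathrm w)$.

Now let $i\ge1$ and take $\mathrm z\in D_{t_{i-1}}$ with $\|\mathrm z-\mathrm a^{i-1}\|\le\rho$. Set $\mathrm w:=J_i\mathrm z$ and $\mathrm q:=J_i\mathrm a^{i-1}$. Both $\mathrm z$ and $\mathrm a^{i-1}$ lie in $\xi\mathbb B$, so Lemma 3.1 ii) and nonexpansiveness give

$$\|\mathrm w-\mathrm z\|\le\lambda\sigma(\xi),\qquad\|\mathrm q\|\le\theta+\lambda\sigma(\xi)\le\rho,\qquad\|\mathrm w-\mathrm q\|\le\rho.$$

Monotonicity of $A_{t_i}$ at the pairs $(\mathrm w,(\mathrm z-\mathrm w)/\lambda)$ and $(\mathrm q,A^0_{t_i}\mathrm q)$ yields $\langle\mathrm w-\mathrm z,\mathrm w-\mathrm q\rangle\le\lambda\rho\,\beta(\rho)$. Consequently,

$$\tfrac12\big(\|\mathrm w\|^2-\|\mathrm z\|^2\big)\le\langle\mathrm w-\mathrm z,\mathrm w-\mathrm q\rangle+\langle\mathrm w-\mathrm z,\mathrm q\rangle\le\lambda\rho\,\big(\beta(\rho)+\sigma(\xi)\big).$$

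Since also $\|\mathrm x^i-\mathrm w\|\le\|\mathrm x^{i-1}-\mathrm z\|$, we get

$$\Psi_i\le f_i(\mathrm w)\le f_{i-1}(\mathrm z)+\lambda\big(\beta(\rho)+\sigma(\xi)\big).$$

Take the infimum over $\mathrm z$, sum over the steps, and use (4.10):

$$\|\mathrm x^i\|\le\|\mathrm x_0\|+2\rho+T\beta(\rho)+T\sigma(\xi)=\|\mathrm x_0\|+\xi+T\sigma(\xi)\le r.$$

This is (3.6), and the rest of the proof of Theorem 3.2 applies unchanged. △

## 5 Application to a moving segment

The following example shows that (3.5) is not a consequence of the other hypotheses. Let $\mathrm H=\mathrm K=\mathbb R^2$ and $T=1$. Let $F(t,\mathrm x,\mathrm u)$ be the normal cone at $\mathrm x$ to the segment $\{(0,1)+\mu\mathrm u:|\mu|\le1\}$. Consider the control

$$u(t):=(t,\,t\,g(t)),\qquad\text{where } g(t):=t\sin(1/t)\text{ for }t>0\text{ and }g(0):=0.$$

The function $u$ is $4$-Lipschitz. For $\mathrm y\in A_t\mathrm x$ and $\bar{\mathrm x}\in D_s$, we thus have

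$$\langle\mathrm y,\bar{\mathrm x}-\mathrm x\rangle\le\|\mathrm y\|\operatorname{dist}(\bar{\mathrm x};D_t)\le4\|\mathrm y\|\,|t-s|.$$

Adding the symmetric inequality gives $(E1)$. Condition $(E2)$ holds because $A_t^0=0$, and (3.4) holds with $\theta=1$. Hence Theorem 4.1 applies.

On the other hand, $J_i0$ is the projection of $0$ onto $D_{t_i}$. Its first coordinate is $h(t_i)$, where $h:=-g/(1+g^2)$. Indeed, $h(t)$ minimizes $\tau\mapsto\tau^2+(1+\tau g(t))^2$ and satisfies $|h(t)|\le t$. At the points $s_k:=1/(k\pi+\pi/2)$, the values $h(s_k)$ alternate in sign and $|h(s_k)|\ge s_k/2$. So $h$ has infinite variation. Since $h$ is continuous, its variation sums over uniform meshes tend to infinity, and (3.5) fails.

Existence in this example is already known from [12]. It shows that the hypotheses of Theorem 3.2 exclude some Lipschitz convex sweeping processes. By the computation above, those of Theorem 4.1 hold for every nonempty closed convex set that moves in a Lipschitz way for the Hausdorff distance.
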